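\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\M}{\mathcal M}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Dec}{\mathcal D}
\newcommand{\Err}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\FL}{\mathcal F_{\rm Lip}}
\newcommand{\FW}{\mathcal F_{W}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}

\title{Sharp Wasserstein Error Bounds for Reduced-Order Models\\ Based on Transport Signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

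\begin{document}
\maketitle

\begin{abstract}
Yu, Hu, Li, Tong, Yang and Shen approximate parametrized probability distributions by combining $r$ transport signatures with coefficients predicted by a neural network. Their mean-squared Wasserstein error bound rests on a postulated skeleton estimate, depends on the conditioning of the basis, and decays like $n^{-2/(2+d)}\log^3n$ for $n$ snapshots and $d$ parameters. We show that, with a Lipschitz-penalized training loss and a basis selected by Gram volume, Lipschitz signatures in $N$ space dimensions give the error $O(r^{-2/\min(d,N)}+m^{-2/N}+n^{-2/d})$ on $m$ grid points. No skeleton postulate, conditioning assumption or sample splitting is needed, and each of the three terms is optimal in the Wasserstein distance. An explicit second network keeps the rate $n^{-2/d}$ when the solutions are merely Wasserstein-Lipschitz in the parameter, although for $N\ge2$ the transport maps then cannot be learned faster than $n^{-2/(3d)}$. We also show that the postulated skeleton estimate fails on the Lipschitz class. The results apply to continuity equations and to the Burgers equation with shocks.
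\end{abstract}

\section{Introduction}

Reduced-order modeling (ROM) replaces repeated solves of a parametrized PDE by a surrogate built from snapshots. When the solutions are probability distributions whose mass moves with the parameter, linear combinations of densities are inefficient, and optimal transport offers better coordinates. Linearized optimal transport encodes a distribution by the optimal map from a fixed reference~\cite{LOT}. Tangent-space and barycentric models were developed in~\cite{ELMV,DFM}, and greedy barycentric models have a convergence theory in one space dimension~\cite{DMP}.

Yu, Hu, Li, Tong, Yang and Shen~\cite{Y} encode the solution $\rho(\mu)$ by a \emph{transport signature} $\Psi(\mu)$, a function whose $L^2$ error dominates the Wasserstein error. They select $r$ snapshot signatures and train a network on $n$ random parameters to predict the coefficients. For parameters with law $Q$ on a $d$-dimensional manifold $\M\subset\R^D$, their main theorem~\cite[Theorem~2]{Y} bounds
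\[
\Err:=\E\int_\M W_2^2\bigl(\rho(\mu),\widehat\rho(\mu)\bigr)\,dQ(\mu)
\]
by
\begin{equation}\label{eq:old}
\frac{4C_*^2(r+1)^2\sigma_{r+1}^2}{\theta^2}+4C_1\Gamma_rh_x^2
+2c\,\Gamma_r\frac{r^2U^4}{\gamma_r^2}\Bigl(n^{-\frac2{2+d}}+\frac Dn\Bigr)\log^3n .
\end{equation}
Here $\sigma_i$ are the singular values of the kernel $\Psi(\mu,x)$, $U$ bounds its modulus, and $\theta$ is the fraction of the maximal volume attained by the skeleton. The spatial grid has $m$ points and fill distance $h_x$. The numbers $\gamma_r,\Gamma_r$ are the extreme eigenvalues of the Gram matrix of the basis, and $C_1$ depends on $r$ and $\gamma_r$. The first term comes from an inequality that is assumed~\cite[Assumption~4]{Y}, and the other two deteriorate as the basis grows. The kernel must also be Lipschitz in $(\mu,x)$, which excludes shocks. We know of no later improvement of~\eqref{eq:old}.

In this paper we keep the signatures, the snapshot basis and the pushforward reconstruction, and modify the selection and training steps. Our main result, Theorem~\ref{thm:main}, gives
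\begin{equation}\label{eq:new}
\Err\le C\Bigl(\sum_{i>r/2}\sigma_i^2+\varepsilon^2+L^2n^{-2/d}\Bigr).
\end{equation}
Here $\varepsilon$ is the discretization error of a snapshot, $L$ is a Lipschitz constant in the parameter, and $C$ depends only on the volume growth of $Q$. If $\mu\mapsto\Psi(\mu)$ is Lipschitz into $L^2$, then~\eqref{eq:new} holds for every near-minimizer of a penalized empirical risk. For an explicit second network it suffices that $\mu\mapsto\rho(\mu)$ be Lipschitz in $W_2$. This condition can be checked on the PDE, and it allows atoms and discontinuous transport maps.

For the Lipschitz kernels of~\cite{Y} in $N$ space dimensions, the bound becomes $r^{-2/\min(d,N)}+m^{-2/N}+n^{-2/d}$. In particular, the number of PDE solves that guarantees accuracy $\delta$ drops from about $\delta^{-d-2}$ to $\delta^{-d}$. Theorem~\ref{thm:lower} matches each term by a lower bound in $W_2$. It also shows that in the $W_2$-Lipschitz case, for $N\ge2$, no argument through the error of the predicted signature can give more than $n^{-2/(3d)}$. That is the rate supplied by the sharp one-third stability of Brenier maps~\cite{OAI,WW}. Proposition~\ref{prop:cross} shows that the skeleton postulate cannot simply be dropped from~\eqref{eq:old}: the selection rule analyzed there can have an error of order one at arbitrarily large rank.

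Several of our tools are known. The rate $n^{-2/(2+d)}$ in~\eqref{eq:old} comes from regression with noise~\cite{CJLZ}; for scalar functions without noise the optimal rate is $n^{-2/d}$~\cite{KK,KS}. Lipschitz penalties were used to prove generalization in~\cite{FCAO}, and ReLU approximants with controlled Lipschitz constants appear in~\cite{HK,SCHW}. The volume-sampling estimate is from~\cite{DRVW,GS}. Our treatment of maximal volume adapts the determinant method for greedy algorithms~\cite{DPW,Gilles,DMP}. The contributions here are the complete Wasserstein bound, its validity without regularity of the transport, and the lower bounds.

Section~\ref{sec:bg} recalls signatures and skeletons, and Section~\ref{sec:rom} defines the method. Section~\ref{sec:th} contains the upper and lower bounds. Section~\ref{sec:ex} treats the two equations considered in~\cite{Y}, and Section~\ref{sec:con} discusses what remains open.

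\section{Background}\label{sec:bg}

\subsection{Optimal transport}

Let $\Omega=[-\xi,\xi]^N$ carry normalized Lebesgue measure, and let $\Hs=L^2(\Omega)$ have norm $\|\cdot\|$. Fix a reference density $\bar\rho$. By Brenier's theorem, every probability measure on $\Omega$ has the form $(\nabla u)_\#\bar\rho$ with $u$ convex, and $\nabla u$ is unique $\bar\rho$-a.e. We take $u$ with all subgradients in $\Omega$. The Kantorovich potential is $\phi=|x|^2/2-u$, normalized by $\int\phi\,dx=0$.

As in~\cite{Y}, let $\mathcal L=\nabla\cdot(\bar\rho\nabla)$ be the self-adjoint Neumann operator. On its form domain, which contains the Lipschitz functions,
\begin{equation}\label{eq:form}
\|(I-\mathcal L)^{1/2}f\|^2=\|f\|^2+\int_\Omega|\nabla f|^2\,d\bar\rho .
\end{equation}
The signature of $\rho(\mu)$ is $\Psi(\mu)=(I-\mathcal L)^{1/2}\phi(\mu)$, and we write $\Psi(\mu,x)$ for its values. By~\eqref{eq:form}, $\|\Psi(\mu)\|\le B_0$ with $B_0=B_0(N,\xi)$. Every $g\in\Hs$ can be decoded into the probability measure
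\[
\Dec g:=\bigl(\mathrm{id}-\nabla(I-\mathcal L)^{-1/2}g\bigr)_\#\bar\rho ,
\]
and $\Dec\Psi(\mu)=\rho(\mu)$. By Schmidt's theorem, the singular values of the kernel in $L^2(Q\otimes dx)$ satisfy
\begin{equation}\label{eq:schmidt}
\sum_{i>k}\sigma_i^2=\min_{\dim E\le k}\int_\M\dist(\Psi(\mu),E)^2\,dQ(\mu).
\end{equation}

\subsection{Skeleton decomposition}

Let $y_1,\dots,y_n\in\Hs$. For an index set $I$ of size $r$, define its Gram volume by $\vol(I)^2=\det(\langle y_i,y_j\rangle)_{i,j\in I}$. We consider two rules for choosing $I$ and $V=\spn\{y_i:i\in I\}$.
\begin{itemize}
\item \emph{Volume sampling}~\cite{DRVW} draws $I$ with probability proportional to $\vol(I)^2$.
\item A set $I$ is \emph{$\theta$-dominant}, for $0<\theta\le1$, if $\vol(I)>0$ and no exchange of one index multiplies the volume by more than $1/\theta$.
\end{itemize}
If the $y_j$ span a space of dimension less than $r$, both rules return that space. The Gram volume also underlies the implementation in~\cite{Y}. The theorem there concerns a different rule, which selects parameters $\nu_s$ and spatial points $x_k$ by the \emph{cross volume} $|\det(\Psi(\nu_s,x_k))_{s,k\le r}|$.

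\section{ROM based on optimal transport}\label{sec:rom}

Let $\mu_1,\dots,\mu_n$ be independent with law $Q$, and put $\eta=n^{-1/d}$. The map $\Psi$ and all random choices are taken to be measurable.

\subsection{Offline stage (i): signature extraction}

Compute approximate signatures $y_j\in\Hs$ with
\[
\|y_j-\Psi(\mu_j)\|\le\varepsilon,\qquad j=1,\dots,n .
\]
The deterministic number $\varepsilon$ may include solver errors. Lemma~\ref{lem:disc} bounds it for two kinds of grid data.

\subsection{Offline stage (ii): reduced-order model construction}

\paragraph{Reduced-order basis}
Choose a subspace $V\subset\Hs$ of dimension at most $r$. It may depend on the training data in any way. Let $P_V$ be the orthogonal projection, and set
\[
\delta_j=\dist(y_j,V),\qquad R_n(V)=\frac1n\sum_{j=1}^n\delta_j^2 .
\]

\paragraph{Parameter-to-coefficient map}
We use ReLU networks whose affine output layer takes values in $V$. Such a network outputs coefficients in any chosen basis of $V$. Unlike~\cite{Y}, we measure errors in the norm of $\Hs$ rather than in the Euclidean norm of the coefficients.

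Let $\mathcal N$ be any class of these networks that contains all those with four hidden layers and at most
\[
K=C_0\bigl(D^2+(D+r)n\bigr)
\]
nonzero parameters, where $C_0$ is fixed in Lemma~\ref{lem:net}. The class may be arbitrarily large. A \emph{penalized network} is any $\widehat S\in\mathcal N$ with $\mathcal J(\widehat S)\le2\inf_{\mathcal N}\mathcal J$, where
\begin{equation}\label{eq:J}
\mathcal J(S)=\frac1n\sum_{j=1}^n\|S(\mu_j)-P_Vy_j\|^2+\eta^2\Lip(S|_\M)^2 .
\end{equation}

The second construction is meant for rough transport maps. With $L,\alpha$ from Assumption~\ref{as:reg} below, let $\omega=L\eta^\alpha$. Draw $U_1,\dots,U_n$ uniformly from $[0,1]$, independently of each other and of everything else. Put
\[
q_j(\mu)=\delta_j^2+\omega^2\Bigl(\frac{|\mu-\mu_j|^2}{\eta^2}+U_j\Bigr),
\qquad \tau=\frac{\omega^2}{n^2(n+1)^2(B_0+\varepsilon)^2}.
\]
The \emph{selector network} is
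\begin{equation}\label{eq:sel}
\widehat S(\mu)=\sum_{j=1}^n\Bigl(1-\frac{q_j(\mu)-\min_lq_l(\mu)}{\tau\omega^2}\Bigr)_+P_Vy_j .
\end{equation}
It is a nearest-neighbor rule that avoids snapshots poorly represented in $V$; the $U_j$ only break ties. The term $|\mu|^2$ cancels in the differences, and a minimum of affine functions is computed by a binary tree of ReLU units. Thus~\eqref{eq:sel} is a network with $O(\log(2n))$ layers and $O((D+r)n)$ parameters.

\subsection{Online stage}

For a new parameter, return $\widehat\rho(\mu)=\Dec\widehat S(\mu)$. This is a pushforward of $\bar\rho$, so it is nonnegative and has mass one.

\section{Theoretical Analysis}\label{sec:th}

\subsection{Assumptions}

We normalize the compact set $\M\subset\R^D$ to have diameter at most one. Balls are closed and Euclidean.

\begin{assumption}[Parameter law]\label{as:Q}
There are $A\ge1$ and $d\ge1$ such that $A^{-1}t^d\le Q(B(\mu,t))\le At^d$ for all $\mu\in\M$ and $0<t\le1$.
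\end{assumption}

\begin{assumption}[Dependence on the parameter]\label{as:reg}
For some $L>0$ and $0<\alpha\le1$, one of the following holds for all $\mu,\mu'\in\M$:
\begin{align}
\|\Psi(\mu)-\Psi(\mu')\|&\le L|\mu-\mu'|^\alpha,\tag{S}\label{S}\\
W_2(\rho(\mu),\rho(\mu'))&\le L|\mu-\mu'|^\alpha.\tag{W}\label{W}
\end{align}
\end{assumption}

By Lemma~\ref{lem:dec}, \eqref{S} implies~\eqref{W}. The setting of~\cite{Y} is a special case. A density bounded above and below on a compact connected submanifold satisfies Assumption~\ref{as:Q}. The geodesic and Euclidean distances are equivalent there, so a Lipschitz kernel satisfies~\eqref{S} with $\alpha=1$.

Unless stated otherwise, $C$ denotes constants depending only on $A$ and $d$. We often use
\begin{equation}\label{eq:hold}
Lt^\alpha\le\omega(1+t/\eta),\qquad t\ge0 .
\end{equation}

\subsection{Main Result}

We begin with two auxiliary facts. The first is the link between signatures and measures established in~\cite{Y}.

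\begin{lemma}\label{lem:dec}
For $g,g'\in\Hs$, we have $W_2(\Dec g,\Dec g')\le\|g-g'\|$.
\end{lemma}
\begin{proof}
Let $f=(I-\mathcal L)^{-1/2}(g-g')$. The two maps, applied to the same point of law $\bar\rho$, give a coupling of cost $\int|\nabla f|^2d\bar\rho$. Apply~\eqref{eq:form}.
\end{proof}

The second is a sampling inequality that holds for all functions at once, and so makes sample splitting unnecessary. As in~\cite{KS}, a logarithm is avoided by adapting the scale to the local density of the sample.

\begin{lemma}\label{lem:samp}
Under Assumption~\ref{as:Q} there is a random variable $Z=Z(\mu_1,\dots,\mu_n)$ with $\E Z\le C$ and the following property. If $\Lambda\ge0$ and a measurable $e:\M\to[0,\infty)$ satisfy $|e(\mu)-e(\mu')|\le\Lambda(1+|\mu-\mu'|/\eta)$ for all $\mu,\mu'$, then
\[
\int_\M e^2\,dQ\le\frac Cn\sum_{j=1}^ne(\mu_j)^2+\Lambda^2Z .
\]
\end{lemma}
\begin{proof}
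Let $Q_n$ be the empirical measure. Call a ball $B$ \emph{good} if $Q_n(B)\ge Q(B)/2$. Let $t(\mu)$ be the least number $2^l\eta$, $l=0,1,\dots$, for which $B(\mu,2^l\eta)$ is good. Balls of radius at least one are good, so $t(\mu)\le2$. By Chernoff's inequality, $B(\mu,2^l\eta)$ fails to be good with probability at most $\exp(-2^{ld}/(8A))$. Hence $Z=2\int(1+t(\mu)/\eta)^2dQ$ has $\E Z\le C$.

Put $e_*(\mu)=\min\{e(\mu_j):\mu_j\in B(\mu,t(\mu))\}$. Then $e(\mu)\le e_*(\mu)+\Lambda(1+t(\mu)/\eta)$, so
\[
\int e^2\,dQ\le2\int e_*^2\,dQ+\Lambda^2Z .
\]
Fix $s>0$. By Vitali's covering lemma, among the balls $B(\mu,t(\mu))$ with $e_*(\mu)>s$ there are disjoint balls $B_i$ whose fivefold dilates cover $\{e_*>s\}$. Every sample point in $B_i$ has $e>s$. Therefore
\[
Q(e_*>s)\le A^25^d\sum_iQ(B_i)\le2A^25^d\sum_iQ_n(B_i)\le2A^25^d\,Q_n(e>s).
\]
Multiply by $2s$ and integrate.
\end{proof}

We can now state the main result.

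\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:Q} hold. Suppose that either \eqref{S} holds and $\widehat S$ is a penalized network, or \eqref{W} holds and $\widehat S$ is the selector network. The following bounds hold for all $n,r\ge1$, with $C=C(A,d)$.
\begin{enumerate}
\item[(a)] For every rule for choosing $V$,
\[
\Err\le C\bigl(\E R_n(V)+\varepsilon^2+L^2n^{-2\alpha/d}\bigr).
\]
\item[(b)] If $V$ is chosen by volume sampling, then for every integer $0\le k\le r$,
\[
\Err\le C\,\frac{r+1}{r+1-k}\Bigl(\sum_{i>k}\sigma_i^2+\varepsilon^2\Bigr)+CL^2n^{-2\alpha/d}.
\]
\item[(c)] In the penalized case, for every rule for choosing $V$,
\[
\Err\le\E\int_\M\dist(\Psi(\mu),V)^2\,dQ+C\bigl(\varepsilon^2+L^2n^{-2\alpha/d}\bigr).
\]
\end{enumerate}
\end{theorem}

Taking $k=\lfloor r/2\rfloor$ and $\alpha=1$ in (b) gives~\eqref{eq:new}. The next statement makes all rates explicit. Here $\lesssim$ hides constants independent of $r,m,n$.

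\begin{corollary}\label{cor:rates}
Let Assumption~\ref{as:Q} hold, and let $V$ come from volume sampling or from a $\theta$-dominant set with fixed $\theta$.
\begin{enumerate}
\item[(a)] Let $\Psi$ be bounded and Lipschitz on $\M\times\Omega$. From the values of the snapshot signatures at $m$ points with $h_x\lesssim m^{-1/N}$, every penalized network achieves
\[
\Err\lesssim r^{-2/\min(d,N)}+m^{-2/N}+n^{-2/d}.
\]
\item[(b)] Let \eqref{W} hold and let $\bar\rho$ be bounded. From the values of the snapshot potentials on a uniform tensor grid with $m$ nodes, the selector network achieves
\[
\Err\lesssim r^{-1/N}+m^{-1/N}+n^{-2\alpha/d}.
\]
If instead one keeps only the first $\min(r,n)$ snapshots and lets $V$ be their span, the same bound holds with $r^{-2\alpha/d}$ in place of $r^{-1/N}$.
\end{enumerate}
\end{corollary}

\begin{remark}[Comparison with~\eqref{eq:old}]
Assume all the hypotheses of~\cite[Theorem~2]{Y}, with kernel Lipschitz constant $L_\Psi$, and use the same basis. Then Theorem~\ref{thm:main}(c), Lemma~\ref{lem:disc}(a) and \cite[Lemma~3]{Y} give
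\[
\Err\le\frac{C_*^2(r+1)^2\sigma_{r+1}^2}{\theta^2}+C(\M,Q)\,L_\Psi^2\bigl(h_x^2+n^{-2/d}\bigr).
\]
So the gain in the last two terms does not require a change of basis.
\end{remark}

We estimate the low-rank, discretization and statistical errors in turn, and then combine them.

\paragraph{$\bullet$ Low-rank approximation error.}
Both Gram-volume rules control the training residual without any postulate.

\begin{lemma}[Low-rank error]\label{lem:rank}
\begin{enumerate}
\item[(a)] For volume sampling and $0\le k\le r$,
\[
\E R_n(V)\le\frac{2(r+1)}{r+1-k}\Bigl(\sum_{i>k}\sigma_i^2+\varepsilon^2\Bigr).
\]
\item[(b)] Let $B,\beta>0$. Suppose that for each $k\ge0$ there is a subspace $E_k$ with
\begin{equation}\label{eq:width}
\dim E_k\le k,\qquad\sup_\mu\dist(\Psi(\mu),E_k)\le B(k+1)^{-\beta}.
\end{equation}
Then every $\theta$-dominant set satisfies $\max_j\delta_j\le\theta^{-1}(2\mathrm e)^{1/2+\beta}(Br^{-\beta}+\varepsilon)$.
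\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that the $y_j$ span at least $r$ dimensions.

(a) We recall the argument of~\cite{DRVW,GS}. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the Gram matrix of all the $y_j$, and let $\mathsf e_l$ be their elementary symmetric polynomials. Then $\sum_{|I|=l}\vol(I)^2=\mathsf e_l$, and $\vol(I\cup\{j\})=\vol(I)\delta_j$ for $j\notin I$. Given the data, the mean of $\sum_j\delta_j^2$ is therefore $(r+1)\mathsf e_{r+1}/\mathsf e_r$. Every set of $r+1$ indices has at least $r+1-k$ elements larger than $k$, so
\[
(r+1-k)\,\mathsf e_{r+1}\le\mathsf e_r\sum_{i>k}\lambda_i .
\]
If $E$ attains~\eqref{eq:schmidt}, then
\[
\sum_{i>k}\lambda_i\le\sum_j\dist(y_j,E)^2\le2\sum_j\dist(\Psi(\mu_j),E)^2+2n\varepsilon^2 .
\]
Take expectations and divide by $n$.

(b) Let $\psi_1,\dots,\psi_r$ be the selected vectors, and let $V_s$ be the span of all of them except $\psi_s$. Dominance gives, for all $j$ and $s$,
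\[
\theta\delta_j\le\theta\dist(y_j,V_s)\le\dist(\psi_s,V_s)\le\dist(\psi_s,\spn\{\psi_1,\dots,\psi_{s-1}\}).
\]
Multiplying over $s$ yields $\theta\delta_j\le\vol(I)^{1/r}$.

We bound the volume as in~\cite{DMP}. Now let $\lambda_1\ge\dots\ge\lambda_r$ be the eigenvalues of the Gram matrix of the $\psi_s$, and put $B'=B+\varepsilon r^\beta$. For $k<r$,
\[
\sum_{i>k}\lambda_i\le\sum_s\dist(\psi_s,E_k)^2\le rB'^2(k+1)^{-2\beta}.
\]
The choice $k=\lfloor i/2\rfloor$ gives $\lambda_i\le rB'^2(2/i)^{1+2\beta}$. Since $r!\ge(r/\mathrm e)^r$, we obtain
\[
\vol(I)^{2/r}=\Bigl(\prod_i\lambda_i\Bigr)^{1/r}\le(2\mathrm e)^{1+2\beta}B'^2r^{-2\beta}.\qedhere
\]
\end{proof}

\paragraph{$\bullet$ Discretization error.}
We interpolate first and project afterwards, so no inverse Gram matrix enters the estimates. A general signature has no point values, and in that case we interpolate the potential. The reduction to lines in part (b) follows an idea of~\cite{DM}.

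\begin{lemma}[Discretization error]\label{lem:disc}
\begin{enumerate}
\item[(a)] Let $\Psi(\mu,\cdot)$ be $L_\Psi$-Lipschitz, and let $y(x)$ be its value at a grid point nearest to $x$. Then $\|y-\Psi(\mu)\|\le L_\Psi h_x$.
\item[(b)] Let $\bar\rho$ be bounded, and let $\Pi_h$ be multilinear interpolation on a uniform tensor grid of spacing $h$ that includes the boundary of $\Omega$. For any probability measure $\rho(\mu)$ on $\Omega$, the function $y=(I-\mathcal L)^{1/2}\Pi_h\phi(\mu)$ satisfies $\|y-\Psi(\mu)\|^2\le C(N,\xi,\|\bar\rho\|_\infty)\,h$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds pointwise. For (b), recall that $\phi=|x|^2/2-u$ with $u$ convex. On each line parallel to the $i$th axis, $\partial_i\phi$ is therefore bounded by $2\xi$ and has total variation at most $4\xi$. On such a line, $\Pi_h\phi$ is a convex combination of piecewise linear interpolants of $\phi$ along grid lines. So $\partial_i\Pi_h\phi$ obeys the same two bounds.

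The difference $w=\phi-\Pi_h\phi$ satisfies $\|w\|_\infty\le2N\xi h$. Integration by parts on the line gives
\[
\int_{-\xi}^{\xi}|\partial_iw|^2\,dx_i\le\|w\|_\infty\bigl(2\|\partial_iw\|_\infty+\mathrm{TV}(\partial_iw)\bigr)\le32N\xi^2h .
\]
Integrate over the other variables, sum over $i$, and use~\eqref{eq:form}.
\end{proof}

\paragraph{$\bullet$ Statistical error.}
We first construct a competitor for~\eqref{eq:J} whose error and Lipschitz constant do not grow with $r$ or $D$. We use the theorem of Figiel, Lindenstrauss and Milman~\cite{FLM} in the following form: there is a matrix $G$ with $D$ columns and at most an absolute constant times $D$ rows such that $|v|\le\|Gv\|_{\ell^1}\le2|v|$ for all $v\in\R^D$.

\begin{lemma}\label{lem:net}
There is $C_0=C_0(A,d)$ such that the following holds. If $F:\M\to V$ is $\alpha$-H\"older with constant $L$, then some network $S$ with four hidden layers and at most $K$ nonzero parameters satisfies
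\[
\sup_\M\|S-F\|\le3\omega,\qquad\Lip(S|_\M)\le C\omega/\eta .
\]
\end{lemma}
\begin{proof}
Let $\{z_i\}$ be a maximal subset of $\M$ with mutual distances greater than $\eta$. By Assumption~\ref{as:Q} it has at most $Cn$ points, and any ball of radius $6\eta$ centered in $\M$ contains at most $C$ of them. Define
\[
f_i(\mu)=\Bigl(3-\frac{\|G(\mu-z_i)\|_{\ell^1}}{\eta}\Bigr)_+,\qquad
s_i=\sum_{l<i,\ |z_l-z_i|\le6\eta}f_l,\qquad
p_i=(1-s_i)_+-(1-s_i-f_i)_+ .
\]
The function $f_i$ is $2/\eta$-Lipschitz, is at least one on $B(z_i,\eta)$, and vanishes outside $B(z_i,3\eta)$. Hence $p_i$ is nonnegative, $C/\eta$-Lipschitz, and supported in $B(z_i,3\eta)$.

Where $f_i>0$ we have $s_i=\sum_{l<i}f_l$. Consequently
\[
p_i=\Bigl(1-\sum_{l<i}f_l\Bigr)_+-\Bigl(1-\sum_{l\le i}f_l\Bigr)_+
\]
everywhere, and telescoping gives $\sum_ip_i=1$ on $\M$.

Let $S=\sum_ip_iF(z_i)$. Then $\|S-F\|\le L(3\eta)^\alpha\le3\omega$ on $\M$. For $|\mu-\mu'|>\eta$, this and~\eqref{eq:hold} give the Lipschitz bound. For $|\mu-\mu'|\le\eta$, write
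\[
S(\mu)-S(\mu')=\sum_i\bigl(p_i(\mu)-p_i(\mu')\bigr)\bigl(F(z_i)-F(\mu)\bigr).
\]
Only the indices with $|z_i-\mu|\le4\eta$ contribute. There are at most $C$ of them, and each contributes at most $C\omega|\mu-\mu'|/\eta$.

The first three hidden layers compute $(\pm G\mu)_+$, $(\pm G(\mu-z_i))_+$ and $f_i$. The fourth computes the two terms of each $p_i$. These layers use $O(D^2)$, $O(Dn)$, $O(Dn)$ and $O(n)$ parameters, and the output layer uses $O(rn)$.
\end{proof}

\begin{lemma}[Statistical error, penalized network]\label{lem:pen}
Under~\eqref{S}, every penalized network satisfies $\E\int\|\widehat S-P_V\Psi\|^2dQ\le C(\omega^2+\varepsilon^2)$.
\end{lemma}
\begin{proof}
Fix the data and $V$. Lemma~\ref{lem:net} with $F=P_V\Psi$ shows that $\mathcal J(\widehat S)\le C(\omega^2+\varepsilon^2)$. In particular, $\eta\Lip(\widehat S|_\M)\le C(\omega+\varepsilon)$. By~\eqref{eq:hold}, the function $e=\|\widehat S-F\|$ satisfies the hypothesis of Lemma~\ref{lem:samp} with the deterministic constant $\Lambda=C(\omega+\varepsilon)$. Moreover, $n^{-1}\sum_je(\mu_j)^2\le2\mathcal J(\widehat S)+2\varepsilon^2$. Hence $\int e^2dQ\le C(\omega^2+\varepsilon^2)(1+Z)$, and we take expectations.
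\end{proof}

Under~\eqref{W}, nearby parameters can have signatures that are much farther apart than their measures. We therefore move from $\mu$ to a snapshot in the Wasserstein metric, and pass to signatures only at that snapshot.

\begin{lemma}[Statistical error, selector network]\label{lem:sel}
Under~\eqref{W}, the selector network satisfies $\Err\le C(\E R_n(V)+\varepsilon^2+\omega^2)$.
\end{lemma}
\begin{proof}
Fix the data, $V$ and $\mu$, and define
\[
e(\mu)=\min_l\bigl(\delta_l^2+\omega^2|\mu-\mu_l|^2/\eta^2\bigr)^{1/2}.
\]
With respect to the $U_j$, the event that two of the scores $q_j(\mu)$ differ by less than $\tau\omega^2$ has probability at most $n^2\tau$. Lemma~\ref{lem:dec} always gives $W_2(\rho(\mu),\widehat\rho(\mu))\le(n+1)(B_0+\varepsilon)$. So this event contributes at most $\omega^2$ to the mean-squared error.

Outside this event, $\widehat S(\mu)=P_Vy_j$, where $j$ has the least score. By the triangle inequality, Lemma~\ref{lem:dec} and~\eqref{eq:hold},
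\begin{align*}
W_2(\rho(\mu),\widehat\rho(\mu))
&\le W_2(\rho(\mu),\rho(\mu_j))+\|\Psi(\mu_j)-P_Vy_j\|\\
&\le\omega+\omega|\mu-\mu_j|/\eta+\varepsilon+\delta_j .
\end{align*}
Since $q_j(\mu)\le e(\mu)^2+\omega^2$, the square of this is at most $4(e(\mu)^2+2\omega^2+\varepsilon^2)$.

Finally, $e$ is $\omega/\eta$-Lipschitz and $e(\mu_l)\le\delta_l$ for every $l$. Lemma~\ref{lem:samp} gives $\int e^2dQ\le CR_n(V)+\omega^2Z$. Integrate in $\mu$ and take expectations.
\end{proof}

\paragraph{$\bullet$ Combining the errors.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\widehat S$ takes values in $V$, Lemma~\ref{lem:dec} and orthogonality give
\[
W_2^2(\rho(\mu),\widehat\rho(\mu))\le\dist(\Psi(\mu),V)^2+\|P_V\Psi(\mu)-\widehat S(\mu)\|^2 .
\]
Lemma~\ref{lem:pen} now proves (c). Under~\eqref{S}, Lemma~\ref{lem:samp} applies to $e=\dist(\Psi(\cdot),V)$ with $\Lambda=\omega$, and $e(\mu_j)\le\delta_j+\varepsilon$. Thus (c) implies (a) in the penalized case. For the selector network, (a) is Lemma~\ref{lem:sel}. Part (b) follows from (a) and Lemma~\ref{lem:rank}(a).
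\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Lemma~\ref{lem:disc} gives $\varepsilon^2\lesssim m^{-2/N}$ in case (a) and $\varepsilon^2\lesssim m^{-1/N}$ in case (b). Applied on auxiliary grids with at most $k$ points, it also gives~\eqref{eq:width} with $\beta=1/N$ and $\beta=1/(2N)$, respectively. Small $k$ are covered by $\|\Psi(\mu)\|\le B_0$.

In case (a), $\M$ has a net of at most $k$ points and radius $Ck^{-1/d}$. The span of the signatures at these points gives~\eqref{eq:width} with $\beta=1/d$ as well.

By~\eqref{eq:schmidt} and Lemma~\ref{lem:rank}, both selection rules have $\E R_n(V)\lesssim r^{-2\beta}+\varepsilon^2$. Apply Theorem~\ref{thm:main}(a). For the last assertion, apply it with $\min(r,n)$ snapshots and zero residual.
\end{proof}

\subsection{Lower bounds}

In this subsection Assumption~\ref{as:Q} holds, $\Omega=[-\frac12,\frac12]^N$ and $\bar\rho\equiv1$, so that $\mathcal L=\Delta$. Let $\FL$ consist of the families whose kernel is bounded by $L_0$ and is $L_0$-Lipschitz in each of $\mu$ and $x$. Let $\FW\supset\FL$ consist of the families satisfying~\eqref{W} with $\alpha=1$ and $L=L_0$. Here $L_0$ is a sufficiently large constant depending on $N$. The constants $c,C>0$ may now depend on $A,d,N$.

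\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(i)] Every estimator based on $Q$ and the exact snapshots $(\mu_j,\rho(\mu_j))_{j\le n}$ has $\sup_{\FL}\Err\ge cn^{-2/d}$.
\item[(ii)] Suppose an estimator sees only $m$ fixed linear functionals of $\phi(\mu)$, possibly for all $\mu$. Examples are point values of the potential or of the signature. Then $\sup_{\FL}\Err\ge cm^{-2/N}$. If the functionals are the values of the potential on a uniform tensor grid, then $\sup_{\FW}\Err\ge cm^{-1/N}$.
\item[(iii)] For every $r$ there is a family in $\FL$ such that, for all $\nu_1,\dots,\nu_r\in\M$,
\[
\int_\M\ \inf_{g\in\spn\{\Psi(\nu_1),\dots,\Psi(\nu_r)\}}W_2^2(\rho(\mu),\Dec g)\,dQ(\mu)\ge c\,r^{-2/\min(d,N)} .
\]
\item[(iv)] Let $N\ge2$. Every estimator $\widehat T$ of the optimal maps $T(\mu)$ from the data in (i) has
\[
\sup_{\FW}\ \E\int_\M\|\widehat T(\mu)-T(\mu)\|_{L^2(\Omega)}^2\,dQ\ge c\,n^{-2/(3d)} .
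\]
\end{enumerate}
\end{theorem}

Thus each term of Corollary~\ref{cor:rates}(a) is optimal even when the other two resources are unlimited. The same holds for the rate $r^{-2/d}+m^{-1/N}+n^{-2/d}$ on $\FW$ when $d\le N$. By~\eqref{eq:form}, part (iv) also bounds the signature error from below.

The difficulty in (iii) is that $\Dec$ is not injective. A combination with large coefficients may fold the domain and land near a measure whose signature is far away. We therefore need perturbations that remain distinguishable in $W_2$ for arbitrary coefficients.

We first record an interpolation inequality. Even reflection identifies the Neumann Laplacian with the Laplacian on even functions on a torus. For any smooth $f$ on that torus,
\[
(I-\Delta)^{1/2}f=\frac1{2\sqrt\pi}\int_0^\infty\bigl(f-\mathrm e^{-t(I-\Delta)}f\bigr)\,t^{-3/2}\,dt .
\]
The bracket is bounded by $\min\{2\|f\|_\infty,\,t\|(I-\Delta)f\|_\infty\}$. Hence
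\begin{equation}\label{eq:moment}
\|(I-\Delta)^{1/2}f\|_\infty\le4\|f\|_\infty^{1/2}\|(I-\Delta)f\|_\infty^{1/2}.
\end{equation}

\begin{lemma}\label{lem:sep}
There is a closed interval $J$, with $1\in J$ and $0\notin J$, such that the following holds with constants depending only on $N$. Let $\ell\ge1$ be an integer, $h=1/\ell$ and $M=\ell^N$. There is a linear map $a\mapsto\Psi_a$ from $\R^M$ to smooth functions on $\Omega$ such that:
\begin{enumerate}
\item[(1)] $\|\Psi_a\|_\infty\le Ch\|a\|_\infty$ and $\|\nabla\Psi_a\|_\infty\le C\|a\|_\infty$.
\item[(2)] For $a\in[0,1]^M$, $\Psi_a$ is the signature of a probability measure on $\Omega$.
\item[(3)] Let $a,a'\in\R^M$. If at least $M/4$ indices $k$ satisfy $a_k\in\{0,1\}$ and $a_k\ne\mathbf 1_J(a'_k)$, then $W_2(\Dec\Psi_a,\Dec\Psi_{a'})\ge ch$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $0<\gamma\le1/16$, to be chosen depending on $N$. Take a smooth nonincreasing function $\varpi$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac14+\gamma,\infty)$. Put $b(x)=-\int_{|x|}^\infty s\varpi(s)\,ds$. Then $b$ is smooth and compactly supported, $\nabla b=\varpi(|x|)x$, and $\nabla^2b\le I$.

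Divide $\Omega$ into $M$ cubes of side $h$ with centers $z_k$. Let $\phi_a$ be $h^2\sum_ka_kb((x-z_k)/h)$ minus its mean, and let $\Psi_a=(I-\Delta)^{1/2}\phi_a$. Applying~\eqref{eq:moment} to the reflection of $\phi_a$ and to its partial derivatives proves (1). The map $\mathrm{id}-\nabla\phi_a$ acts on the $k$th cube by
\[
z_k+hx\longmapsto z_k+h\bigl(1-a_k\varpi(|x|)\bigr)x,\qquad x\in[-\tfrac12,\tfrac12]^N .
\]
For $a\in[0,1]^M$ it is the gradient of a convex function and sends each cube into itself. This proves (2).

Let $\chi(x)=(1-|x|/\gamma)_+$, let $v$ be the volume of $\{|x|\le\frac14\}$, and define
\[
g(t)=\frac1v\int_{|x|\le1/4}\chi((1-t)x)\,dx .
\]
This is a continuous nonincreasing function of $|1-t|$, with $g(1)=1$ and $g(0)\le(4\gamma)^N\le\frac14$. Set $J=\{g\ge\frac12\}$.

For signs $s_k$, define $F(z)=\sum_ks_k\chi((z-z_k)/h)$ on $\R^N$. Then $|F|\le1$ and $\Lip F\le1/(\gamma h)$. We claim that for \emph{every} $a\in\R^M$,
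\begin{equation}\label{eq:test}
\Bigl|\int F\,d(\Dec\Psi_a)-\frac vM\sum_ks_kg(a_k)\Bigr|\le C_N\gamma ,
\end{equation}
where $C_N$ does not depend on $\gamma$.

Consider the mass leaving the $k$th cube, in the rescaled variable $x$. Points with $|x|\ge\frac14+\gamma$ do not move and contribute zero. The annulus $\frac14<|x|<\frac14+\gamma$ has volume $O(\gamma)$. The ball $|x|\le\frac14$ contributes $vs_kg(a_k)$ through the $k$th term of $F$. It meets the support of another term only if $\lambda=|1-a_k|>1$, and then only at points with $\dist(\lambda x_1,\mathbb Z)\le\gamma$. These points have volume at most $(\lambda/2+2)\,2\gamma/\lambda\le5\gamma$. Averaging over $k$ proves~\eqref{eq:test}.

Choose $\gamma$ with $2C_N\gamma\le v/32$, and let $s_k$ be the sign of $g(a_k)-g(a'_k)$. Each index described in (3) has $|g(a_k)-g(a'_k)|\ge\frac14$. By~\eqref{eq:test}, the integrals of $F$ against the two measures differ by at least $v/16-v/32$. Therefore $W_2\ge W_1\ge\gamma hv/32$.
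\end{proof}

We also need bumps in the parameter. For an integer $p\ge1$, let $t_p=\frac12(2Ap)^{-1/d}$. Balls of radius $2t_p$ centered in $\M$ have measure at most $1/(2p)$. So $\M$ contains $2p$ points $\zeta_i$ at mutual distances greater than $2t_p$, and every subset of measure at least $\frac12$ contains $p$ such points. The functions
\[
\vartheta_i(\mu)=\min\bigl\{1,(2-2|\mu-\zeta_i|/t_p)_+\bigr\}
\]
have disjoint supports and satisfy $\sum_i|\vartheta_i(\mu)-\vartheta_i(\mu')|\le4|\mu-\mu'|/t_p$. Each equals one on its \emph{core} $B(\zeta_i,t_p/2)$, which has measure at least $c/p$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Parts (i) and (iv).} Take $p=n$ and $\lambda(\mu)=\sum_{i\le2n}s_i\vartheta_i(\mu)$ with independent uniform signs. Suppose that $\rho(\mu)$ depends only on $\lambda(\mu)$, and that the quantities to be estimated at $\lambda=1$ and $\lambda=-1$ are at distance at least $\varrho$. At least $n$ of the supports contain no sample point, and flipping the sign on one of these leaves the data unchanged. On its core, the squared error averaged over that sign is at least $\varrho^2/4$. So some choice of signs has risk at least $c\varrho^2$.

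For (i), take $\phi(\mu)=\pi^{-2}t_n\lambda(\mu)\sin(\pi x_1)$. The map $x_1-\partial_1\phi$ is nondecreasing and fixes $\pm\frac12$, so $\phi$ is a Kantorovich potential. It is a Neumann eigenfunction, so $\Psi=(1+\pi^2)^{1/2}\phi$ and the family lies in $\FL$. The first coordinate of $\rho(\mu)$ has mean $-2\pi^{-2}t_n\lambda(\mu)$. Thus we may take $\varrho=4t_n/\pi^2$.

For (iv) we use three atoms, as in the sharpness example of~\cite{OAI}. Let $\delta=t_n^{2/3}/8$ and
\[
u(x)=\max\{|x_1|/2,\ \delta(1+\lambda x_2)\},\qquad\lambda=\lambda(\mu).
\]
The measure $(\nabla u)_\#\bar\rho$ has mass $4\delta$ at $\delta\lambda\mathbf e_2$ and mass $\frac12-2\delta$ at each of $\pm\mathbf e_1/2$. Hence
\[
W_2(\rho(\mu),\rho(\mu'))\le2\delta^{3/2}|\lambda(\mu)-\lambda(\mu')|\le|\mu-\mu'| .
\]
For $\lambda=1$ and $\lambda=-1$, the first components of the maps differ by $\frac12$ on a set of volume $\int_{-1/2}^{1/2}8\delta|x_2|\,dx_2=2\delta$. Thus we may take $\varrho^2=\delta/2$.

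\emph{Part (ii).} It suffices to find two measures with the same data that are far apart, and to use families constant in $\mu$. In Lemma~\ref{lem:sep}, take the least $\ell$ with $M\ge2m$. Consider the polytope of those $w\in[-1,1]^M$ for which all $m$ functionals vanish at $\phi_w$. A vertex $w$ has at least $M-m$ coordinates equal to $\pm1$. The vectors $a=(\mathbf 1+w)/2$ and $a'=(\mathbf 1-w)/2$ then give two members of $\FL$ with the same data. By Lemma~\ref{lem:sep}(3), their distance is at least $cm^{-1/N}$.

For a tensor grid of spacing $h$, let $z$ be the midpoint of a grid interval, and put $s=2(x_1-z)/h$. Define convex functions $u_0,u_1$ of $x_1$ by $u_0'=u_1'=\frac12\sgn s$ for $|s|>1$, and
\[
u_0'=\tfrac14\sgn s,\qquad u_1'=\tfrac12(\sgn s)\,\mathbf 1_{\{|s|>1/\sqrt2\}}\qquad\text{for }|s|\le1 .
\]
The difference $u_0'-u_1'$ is orthogonal to $1$ and to $s$. So we can arrange that $u_0-u_1$ vanishes for $|s|\ge1$, and it then has mean zero. The normalized potentials therefore agree at all nodes. The first measure gives mass $h$ to $\{\pm\mathbf e_1/4\}$, and the second is supported on $\{0,\pm\mathbf e_1/2\}$. Hence $W_2^2\ge h/16\ge m^{-1/N}/16$.

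\emph{Part (iii).} Take $p=r$ and the least $\ell$ for which $h\le t_r$ and $M\ge C_2r$, where $C_2$ is a large absolute constant. Then $h\ge cr^{-1/\min(d,N)}$. Draw $a^1,\dots,a^{2r}$ independently and uniformly from $\{0,1\}^M$. For an index set $I$ of size $r$, let $E_I=\spn\{a^i:i\in I\}$.

For $a'\in E_I$, the pattern $(\mathbf 1_J(a'_k))_k$ is determined by comparing the coordinates of $a'$ with the two endpoints of $J$. Each comparison defines a class of VC dimension at most $r+1$. By the Sauer--Shelah lemma, at most $(\mathrm eM/(r+1))^{2(r+1)}$ patterns occur. For $i\notin I$, the vector $a^i$ is independent of $E_I$. By Hoeffding's inequality, it differs from a given pattern in fewer than $M/4$ places with probability at most $\mathrm e^{-M/8}$. For large $C_2$,
\[
2r\,4^r\Bigl(\frac{\mathrm eM}{r+1}\Bigr)^{2(r+1)}\mathrm e^{-M/8}<1 .
\]
By the union bound and Lemma~\ref{lem:sep}(3), we can fix the vectors so that
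\begin{equation}\label{eq:far}
W_2(\Dec\Psi_{a^i},\Dec\Psi_{a'})\ge ch\qquad\text{whenever }|I|=r,\ i\notin I,\ a'\in E_I .
\end{equation}

Let $a(\mu)=\sum_i\vartheta_i(\mu)a^i\in[0,1]^M$ and $\Psi(\mu)=\Psi_{a(\mu)}$. Since $h\le t_r$, parts (1) and (2) of Lemma~\ref{lem:sep} show that this family lies in $\FL$. Each $a(\nu_s)$ is a multiple of a single $a^i$, so all $r$ of them lie in some $E_I$. By~\eqref{eq:far}, the error is at least $ch$ on the $r$ cores with $i\notin I$. These cores have total measure at least $c$.
\end{proof}

Finally, we show why the cross volume has to be replaced.

\begin{proposition}\label{prop:cross}
For every $r$ that is a power of two, there is a family in $\FL$ with $(r+1)^2\sigma_{r+1}^2\le4/r$ and the following property. The maximal cross volume of order $r$ is positive, and if $(\nu_s,x_k)_{s,k\le r}$ attains more than half of it, then
\[
\int_\M\ \inf_{g\in\spn\{\Psi(\nu_1),\dots,\Psi(\nu_r)\}}W_2^2(\rho(\mu),\Dec g)\,dQ(\mu)\ge c .
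\]
\end{proposition}

The rows of the skeleton approximation $\Psi_r^{\rm skel}$ of~\cite{Y} lie in this span. By Lemma~\ref{lem:dec}, the inequality $\|\Psi-\Psi_r^{\rm skel}\|_\infty\le C_*(r+1)\sigma_{r+1}/\theta$ of \cite[Assumption~4]{Y} therefore cannot hold on $\FL$ with $C_*$ independent of $r$, even for $\theta=1$.

\begin{proof}
Take a bump $\vartheta_0$ of radius $t_1$ with center $\zeta_0$. The complement of $B(\zeta_0,2t_1)$ has measure at least $\frac12$, so it contains the centers of $r$ bumps $\vartheta_1,\dots,\vartheta_r$ of radius $t_r\ge t_1/r$. All $r+1$ supports are disjoint.

Choose smooth functions $\beta_0,\dots,\beta_r$ of $x_1$ with mean zero, maximum modulus one, and disjoint compact supports in $(-\frac12,\frac12)$. Take $\beta_0$ odd and independent of $r$. Take the others even, with $|\beta_k'|\le Cr$ and $|\beta_k''|\le Cr^2$. Let $H$ be a Hadamard matrix of order $r$, and set
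\[
\Psi(\mu,x)=\frac\kappa2\,\vartheta_0(\mu)\beta_0(x_1)+\frac\kappa r\sum_{i,k=1}^rH_{ik}\vartheta_i(\mu)\beta_k(x_1).
\]
This kernel is $C\kappa$-Lipschitz. The function $\phi=(I-\Delta)^{-1/2}\Psi(\mu)$ depends only on $x_1$, has mean zero, and satisfies $\phi'(\pm\frac12)=0$. Also $\|\phi\|_\infty\le\|\phi'\|\le\kappa$. By~\eqref{eq:moment}, $\phi''=\phi-(I-\Delta)^{1/2}\Psi(\mu)$ is bounded by $C\kappa$. For a small $\kappa\le1$ independent of $r$, the map $x_1-\phi'$ is thus nondecreasing, and the kernel defines a family in $\FL$. Removing the first, rank-one, term gives
\[
r\sigma_{r+1}^2\le\sum_{i\ge2}\sigma_i^2\le r^{-2},
\]
which proves the bound on $\sigma_{r+1}$.

Since the supports are disjoint, every cross determinant equals $\kappa^r$ times an $r\times r$ minor of $\operatorname{diag}(\frac12,H/r)$ times a factor in $[-1,1]$. The modulus $\kappa^r|\det(H/r)|$ is attained. Because $(H/r)^{-1}=H^\top$ has entries $\pm1$, every minor using the first row has modulus $0$ or $\frac12|\det(H/r)|$. A cross with more than half the maximal volume therefore has $\vartheta_0(\nu_s)=0$ for all $s$.

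Its signatures are then even in $x_1$. So every element of their span decodes to a measure invariant under the reflection $R:x_1\mapsto-x_1$. On the core of $\vartheta_0$, however, $\rho(\mu)$ is a fixed measure $\rho_*$, independent of $r$, with a nonzero odd potential. By uniqueness of the optimal map, $R_\#\rho_*\ne\rho_*$. Every invariant measure is at distance at least $\frac12W_2(\rho_*,R_\#\rho_*)>0$ from $\rho_*$.
\end{proof}

\section{Examples}\label{sec:ex}

We verify the assumptions for the two equations simulated in~\cite{Y}, with uniform $\bar\rho$ and independent uniform parameters in a box. We use a standard consequence of the Benamou--Brenier formula (see~\cite{Peyre}). Let $\rho,\rho'\ge\kappa>0$ be densities on the unit cube, and let $-\Delta f=\rho-\rho'$ with Neumann conditions. Then
\begin{equation}\label{eq:BB}
W_2(\rho,\rho')\le\kappa^{-1/2}\|\nabla f\|_{L^2}.
\end{equation}
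Here $\|\nabla f\|_{L^2}\le\|\rho-\rho'\|_{L^2}$, and for $N=1$ also $\|f'\|_{L^2}\le\|\rho-\rho'\|_{L^1}$.

\subsection{Continuity equation}

Suppose that the velocity is bounded, is Lipschitz in space and in the parameters, and has a flow that preserves $\Omega$. Couple two solutions through their common initial measure. Gr\"onwall's inequality gives~\eqref{W} with $\alpha=1$ on bounded time intervals, for any initial measure.

In the periodic example of~\cite{Y}, a positive Lipschitz density is carried by a smooth divergence-free field. The solution stays bounded below and is Lipschitz in the three parameters in the uniform norm. By~\eqref{eq:BB}, \eqref{W} holds with $\alpha=1$ for the Euclidean distance on the square. Corollary~\ref{cor:rates}(b) gives $\Err\lesssim r^{-2/3}+m^{-1/2}+n^{-2/3}$.

\subsection{Burgers equation}

Consider $\partial_t\rho+\partial_x(\rho^2/2)=\nu\partial_{xx}\rho$ on the periodic unit interval, with entropy solutions for $\nu=0$. The initial data of~\cite{Y} are at least $10^{-2}$ and are Lipschitz in $L^1$ with respect to their two parameters. The maximum principle, $L^1$ contraction and~\eqref{eq:BB} give~\eqref{W} with $\alpha=1$, uniformly in $\nu\ge0$.

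In one dimension, $W_2$ equals the $L^2$ distance between the optimal maps. So~\eqref{S} follows from~\eqref{eq:form} and Poincar\'e's inequality. Moreover, $\phi''=1-1/\rho(T)$ is bounded. Piecewise linear interpolation of $\phi$ thus gives $\varepsilon\lesssim1/m$ and~\eqref{eq:width} with $\beta=1$. For either selection rule and either network, Theorem~\ref{thm:main} and Lemma~\ref{lem:rank} yield
\[
\Err\lesssim r^{-2}+m^{-2}+n^{-1},\qquad\text{uniformly in }\nu\ge0 .
\]
The bound~\eqref{eq:old} does not apply once a shock has formed. Up to a bounded term, $\partial_x\Psi$ is the conjugate function of the reflected $\phi''$, and this is unbounded near a jump of $\phi''$.

\section{Conclusion and Discussion}\label{sec:con}

With a Gram-volume basis and a penalized loss, the transport-signature model converges at the optimal rate in the rank, the grid size and the number of snapshots for Lipschitz signatures. With the selector network, the optimal sampling rate requires only that the solutions be Lipschitz in $W_2$ with respect to the parameter.

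\paragraph{Limitations and future directions.}
Our bounds concern the estimators of Section~\ref{sec:rom}, and we make no claim about the unpenalized minimizer of~\cite{Y}. As in that paper, we do not analyze the optimization of the network or the numerical evaluation of the pushforward. We have not tested the modified method numerically. The lower bounds are proved for a uniform reference and $\alpha=1$. On $\FW$ with $d>N$, the optimal exponent in the rank lies between $\max(2/d,1/N)$ and $2/N$, and we do not know its value.

\end{document}
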